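# Nearly Tight Bounds for Monotone and Composition-Based Error-Tolerant Decentralized State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far the error-tolerant decentralized state estimators of Sun, Hadjicostis, and Li can be improved. A coordinator receives possibly corrupted reports from $m$ observation sites. It must list every pair of a plant state and a total error cost, at most $c_u$, that explains them. For fixed $m$ and fixed alphabets, the known bound is $O(c_u\mathcal K|Q|^2)$, where $\mathcal K$ is the number of tuples of report prefixes and $|Q|$ is the number of plant states. We consider fixed $m\ge2$, fixed error costs, and $c_u$ at most the length of the longest report. First, when the parameters are polynomially related, the known bound is optimal for monotone circuits, up to an arbitrarily small loss in the exponent. Second, consider plant-independent estimators built from unions and compositions of state relations. Without deletion errors, the worst-case number of intermediate relations they need is $\mathcal Kc_u^{1-1/m}$, up to polylogarithmic factors. Third, for every fixed plant, with global or local errors and with deletions allowed, the estimate can be computed in time $O(\mathcal Kc_u^{\theta})$ for some $\theta<1$ depending only on $m$. The lower bounds concern these two restricted models and use no hardness hypothesis.

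## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Sigma_i$, $P_i$ | Alphabet and projection of the $i$-th observation site (OS) |
| $\tau^{(i)}$, $\kappa_i$ | Report of the $i$-th OS and its length |
| $\mathcal K$ | $\prod_{i=1}^m(\kappa_i+1)$ |
| $c_u$ | Cost constraint |
| $E_t$ | Pairs of states joined by a run that explains the reports at cost $t$ |
| $\operatorname{sig}(w)$ | Reports and cost produced by $w$ in the counting instance |
| $\omega(\rho)$ | Exponent of multiplying an $r^\rho\times r$ matrix by an $r\times r$ matrix |

## I. Introduction

A distributed plant is often monitored by several observation sites (OSs) that have no common clock. Each OS knows the order of its own observations, but the coordinator does not know how the reports interleave. When faults or attacks can alter the reports, the coordinator must also decide which symbols to trust. The effort spent on these two uncertainties limits how much data can be processed at one synchronization.

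For discrete event systems, centralized estimation under errors of bounded total cost is treated in [2]. In [1], Sun, Hadjicostis, and Li solve the decentralized problem for both global and local errors. Their *estimation-by-release* method propagates sets of plant states through a *builder*, whose states record how much of each report remains and how much cost has been spent. For fixed $m$ and fixed alphabets, their best bound is $O(c_u\mathcal K|Q|^2)$.

Related lower bounds address parts of this product. Without errors, the task is a membership problem for trace languages [3], for which Ang and Mathur [4] prove a matching lower bound in the input length under the Strong Exponential Time Hypothesis (SETH). The work in [5] reduces triangle detection to finding an accepted word of a given length in an automaton. The work in [6] presents a reduction from clique detection to acceptance by a dense automaton. These results are conditional, and none combines an error budget with several reports. Moreover, refutations of SETH and related hypotheses were announced in 2026 (see the account in [7]).

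In this paper, we seek bounds that need no such hypothesis. We generalize estimation-by-release in two ways:

1) *Monotone circuits:* The estimator may combine facts about the plant's transitions by AND and OR in any manner. Every operation is counted.

2) *Composition schemes:* The estimator may take unions and compositions of state relations. Only the intermediate relations are counted, so the work of combining them is free.

Our contributions, for fixed $m\ge2$, fixed alphabets and error costs, and $c_u$ at most the report length, are as follows. First, for polynomially related parameters, monotone circuits need $(c_u\mathcal K|Q|^2)^{1-\varepsilon}$ gates in the worst case (Theorem 1). Second, without deletions, the optimal worst-case size of a composition scheme is $\mathcal Kc_u^{1-1/m}$ up to polylogarithmic factors (Theorems 2 and 3). Third, for every fixed plant, with deletions allowed, the running time of [1] can be improved by a power of $c_u$ (Theorem 4).

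Several ingredients come from earlier work. Checking an equality through two complementary path lengths appears in [5], and using one dense transition to join two parts of a clique appears in [6]. Our counting of derivation trees is in the tradition of [9], [10]. Boundary tables for alignment grids appear in [11], and evaluating a grammar by fast matrix multiplication is due to Valiant [12]. To our knowledge, the simultaneous lower bound, the exponent $1-1/m$, and the faster estimator are new.

## II. Preliminaries

### A. System and Error Model

We use the model of [1]. The plant is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,Q_0)$. The $i$-th OS observes $\Sigma_i\subseteq\Sigma$ through the natural projection $P_i$. The coordinator receives the reports $\tau=(\tau^{(1)},\dots,\tau^{(m)})$, called PO-sequences in [1].

An error relation matrix (ERM) assigns a positive integer cost to each permitted insertion, deletion, and replacement. A string $u$ *explains $\tau$ at cost $t$* in the following cases.

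- Under *global errors*, errors of total cost $t$ turn the observable part of $u$ into a string whose projections are the reports.
- Under *local errors*, each $P_i(u)$ is turned into $\tau^{(i)}$ according to the ERM of that OS, and the costs sum to $t$.

Let $E_t$ be the set of pairs $(q,q')$ such that $q'\in\delta(q,u)$ for some $u$ that explains $\tau$ at cost $t$. Problems 1 and 2 of [1] ask for

$$\mathcal E=\{(q',t):0\le t\le c_u,\ (q,q')\in E_t\text{ for some }q\in Q_0\}.$$

Throughout, $m\ge2$, the alphabets, and the ERMs are fixed, and $1\le c_u\le\max_i\kappa_i$. Logarithms are binary.

Moving the cost from the states of the builders of [1] to their transitions gives the *release grid*. Its points $p\in\prod_i\{0,\dots,\kappa_i\}$ count the symbols consumed from each report. An arc goes from $p$ to $p+d$, where $d\in\{0,1\}^m$, and carries a bounded cost and a label. The label is an observable event or, for an insertion, the empty string $\epsilon$. Each point has $O(1)$ outgoing arcs.

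Arcs with $d=0$ arise only from deletions and are the same at every point. The paths of cost $t$ from the source $0$ to the sink $(\kappa_1,\dots,\kappa_m)$ spell exactly the observable parts of the explanations of cost $t$ [1, Lemmas 4 and 7].

### B. Results Used From the Literature

**Fact 1** (Alon and Boppana [8], sharpening a bound of Razborov). For every fixed $k\ge3$, a circuit of two-input AND and OR gates that decides from the edge variables whether an $N$-vertex graph has a $k$-clique has $\Omega(N^k/(\log N)^k)$ gates.

**Fact 2.** In characteristic zero and for $\rho\ge1$, the exponent $\omega(\rho)$ is nondecreasing and at least $\rho+1$. Lotti and Romani [13] show that $\inf_\rho(\omega(\rho)-\rho)=1$. The recent preprints [15] and [16, Theorem 1.2], which extend the bound $\omega(1)\le9/4$ of [14], give

$$\omega(\rho)\le\rho+1+\frac1{4\rho}.\tag{1}$$

Running times refer to a word RAM with logarithmic word size. By Kronecker substitution and fast integer multiplication, an $r^\rho\times r$ and an $r\times r$ matrix of $0/1$ polynomials of degree $O(L)$ can be multiplied in time $O(Lr^{\omega(\rho)}(rL)^\varepsilon)$ for every $\varepsilon>0$.

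## III. A Counting Instance and Its Explanations

Both lower bounds use reports that simply count in binary.

**Definition 1** (Counting instance). Let $n\ge2$ be a power of two and $\lambda=1+\log n$. The alphabets $\Sigma_i=\{0_i,1_i,\#_i,z_i\}$ are disjoint, and every event is observable. The only errors replace $z_i$ by $\#_i$, at cost one. The *block* $b_i(j)$ consists of the $(\lambda-1)$-bit *label* $j$ followed by $\#_i$. The reports are

$$\tau^{(i)}=b_i(0)\,b_i(1)\cdots b_i(n-1).$$

Here $\mathcal K=\Theta((n\log n)^m)$, and global and local errors coincide. A block generated with $z_i$ in place of $\#_i$ is called *marked*.

For a string $w$, let $\hat w$ result from changing every $z_i$ to $\#_i$, and let $|w|_z$ be the number of changes. The *signature* of $w$ is

$$\operatorname{sig}(w)=(P_1(\hat w),\dots,P_m(\hat w),|w|_z).$$

Thus $w$ explains $\tau$ at cost $t$ exactly when $\operatorname{sig}(w)=(\tau,t)$.

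**Example 1.** For $m=n=2$, the reports are $0_i\#_i1_i\#_i$. The string $0_1z_1\,0_2\#_2\,1_2z_2\,1_1\#_1$ explains them at cost two. ∎

**Remark 1.** We describe plants as programs that generate one block at a time. The plant guesses the label bits, but in an explanation they must agree with the report, so we say that it *reads* the block. It can compare a label, or a fixed range of its bits, with a built-in number using only its position in the block and $O(1)$ further bits.

## IV. State Estimation From the Perspective of Monotone Circuits

**Definition 2** (Monotone estimator). Fix $\tau$, $c_u$, $Q$, and $Q_0=\{q_0\}$. A monotone estimator is a circuit of two-input AND and OR gates, with constants allowed. Its inputs are the truth values of the statements $q'\in\delta(q,\sigma)$. For every $\delta$, its outputs are the truth values of the statements $(q,t)\in\mathcal E$.

The wiring may depend arbitrarily on the reports. The synchronizers of [1], run without skipping empty estimates, are monotone estimators. On the counting instance, those based on modifying the builder have $O(c_u\mathcal K|Q|^2)$ gates. The definition also covers backward propagation, intersection of estimates, and repeated squaring of relations.

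**Theorem 1.** Fix $m\ge2$, $0\le\gamma\le1$, $\beta>0$, and $\varepsilon>0$. Let $c_u=\lfloor n^\gamma\rfloor$ and $|Q|=\lfloor n^\beta\rfloor$. For all sufficiently large powers of two $n$, every monotone estimator for the counting instance has at least

$$(c_u\mathcal K|Q|^2)^{1-\varepsilon}$$

gates.

All proofs are given in the Appendix. The proof of Theorem 1 distributes a clique over the report positions, the two ends of one plant transition, and the accumulated cost. The plant cannot inspect that cost. It writes a value into it at one OS and cancels a guessed value at another.

For $\gamma=0$, the proof uses only an output of cost zero. The theorem therefore also covers error-free estimation.

## V. State Estimation From the Perspective of Composition

Fast matrix multiplication evaluates many unions of compositions without inspecting each term. To measure how much such a technique can save, we now charge only for the results.

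### A. Number of Intermediate Relations

For an observable event $\sigma$, or for $\sigma=\epsilon$, the *basic relation* $\delta_\sigma$ contains the pairs of states joined by a string with observable part $\sigma$. Compositions are written from left to right.

**Definition 3** (Composition scheme). A composition scheme for $\tau$ and $c_u$ is a list of instructions that does not depend on the plant. Each instruction defines a relation as a union of any number of terms. A term is $Y$ or $Y\circ Z$, where $Y$ and $Z$ are basic or previously defined relations.

The *size* of a scheme is its number of instructions. It is *valid* for a plant if designated instructions evaluate to $E_0,\dots,E_{c_u}$. It is *sequential* if the second factor $Z$ is always basic.

The error-tolerant builders of [1] are sequential schemes of size $O(c_u\mathcal K)$. A smaller scheme exists because the effect of a region of the release grid does not depend on the cost spent before entering it.

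**Theorem 2.** Suppose that the ERMs permit no deletions. Under global or local errors, for all reports and all $1\le c_u\le\max_i\kappa_i$, there is a scheme of size $O(\mathcal Kc_u^{1-1/m})$ that is valid for every plant.

**Example 2.** Take two reports of length $\kappa$ and $c_u=\kappa$. Cut the grid into about $\kappa$ squares of side $\sqrt\kappa$. Each square needs $O(\kappa^{3/2})$ relations indexed by entry, exit, and cost spent inside. It also needs $O(\kappa^{3/2})$ relations indexed by boundary point and accumulated cost. The total is $O(\kappa^{5/2})$, against $O(\kappa^3)$ for a builder. ∎

The exponent in Theorem 2 cannot be lowered, even for very small plants.

**Theorem 3.** For every $m\ge2$ there is a constant $s_m$ with the following property. Let $12\cdot2^m\le c_u\le n$. Every scheme for the counting instance that is valid for all plants with at most $s_m\log n$ states has size

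$$\Omega\big(n^mc_u^{1-1/m}\big)=\Omega\big(\mathcal Kc_u^{1-1/m}/(\log n)^m\big).$$

If the scheme is sequential, its size is $\Omega(n^mc_u)$.

The proof considers runs that advance through the reports and accumulate errors at prescribed rates. A piece of about $c_u^{1/m}$ rounds already reveals one of about $c_u$ choices of rates, so few runs can share it. However a run is assembled by binary compositions, many pieces of at least this length occur.

### B. Running Time

**Theorem 4.** Fix a plant and ERMs, with deletions allowed, and fix $\rho\ge1$ and $\varepsilon>0$. Under global or local errors, for all reports and all $1\le c_u\le\max_i\kappa_i$, the set $\mathcal E$ can be computed deterministically in time $O(\mathcal Kc_u^{\theta+\varepsilon})$, where

$$\theta=\frac{(m-1)(\omega(\rho)-1)}{1+(m-1)\rho}.$$

Without deletions, the plant may be part of the input, at an additional factor $O(|Q|^3)$.

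We have $\theta<1$ exactly when $(m-1)(\omega(\rho)-\rho-1)<1$. Hence [13] already gives $\theta<1$ for every $m$.

Using (1), with $\rho=1$ for $m=2$ and $\rho=(m-1)/2$ otherwise, we obtain

$$\theta\le\frac58\quad(m=2),\qquad\theta\le1-\frac1{(m-1)^2+2}\quad(m\ge3).$$

For a fixed plant in the setting of Example 2, the time falls from $O(\kappa^3)$ to $O(\kappa^{21/8+\varepsilon})$. If $\omega(1)=2$, then $\rho=1$ gives $\theta=1-1/m$, the exponent of Theorem 3.

## VI. Discussion and Comparison of the Bounds

Table I collects the results. All of its lower bounds hold on the counting instance.

**Table I. Bounds under the assumptions of Theorems 1–4**

| Resource | Upper bound | Lower bound |
|---|---|---|
| Monotone gates (counting instance) | $O(c_u\mathcal K\lvert Q\rvert^2)$ [1] | $(c_u\mathcal K\lvert Q\rvert^2)^{1-\varepsilon}$ |
| Sequential scheme size | $O(c_u\mathcal K)$ [1] | $\Omega(c_u\mathcal K/\log^m n)$ |
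| Scheme size (no deletions) | $O(c_u^{1-1/m}\mathcal K)$ | $\Omega(c_u^{1-1/m}\mathcal K/\log^m n)$ |
| Time (fixed plant) | $O(c_u^{\theta+\varepsilon}\mathcal K)$ | Not addressed |

Monotonicity is essential in Theorem 1. If $0<\beta<(1-\theta)\gamma$, then Theorem 4 solves the same instances polynomially faster than the monotone bound.

**Remark 2.** Our results concern the full set of state–cost pairs defined in [1]. The least-cost estimate, mentioned there as an alternative, is a shortest-path problem in the product of the release grid and the plant. For a fixed plant, it takes $O(\mathcal K)$ time.

## VII. Conclusion

For fixed $m\ge2$, fixed error costs, and budgets up to the report length, we have located the limits of two generalizations of estimation-by-release. With polynomially related parameters, monotone circuits cannot improve its worst-case bound by a polynomial factor. Without deletions, composition schemes can save a factor $c_u^{1/m}$ and, up to logarithms, no more. Fast matrix multiplication turns part of this saving into running time for every fixed plant. The optimal scheme size with deletions and the optimal time for unrestricted algorithms remain open.

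## Appendix

### Proof of Theorem 1

*Parameters.* Choose a large integer $\ell$ and put

$$a=\lfloor\gamma\ell\rfloor,\qquad b=\lfloor\beta\ell\rfloor-3\ge1,\qquad k=m\ell+a+2b.$$

Let $N$ be the largest power of two with $N^{\ell+1}\le n$. Consider a graph on $\{0,\dots,N-1\}$ with edge variables $x_{uv}$, and set $x_{uu}=0$. Divide the $k$ slots of a prospective clique into groups $Y_1,\dots,Y_m$ of size $\ell$, a group $A$ of size $a$, and groups $Z,Z'$ of size $b$.

Fix a power of two $H\ge4k^2$. Divide each report into *pages* of $H$ consecutive blocks, numbered from zero. Every label on page $g$ displays $g$ in its high bits. We regard the last $\ell$ or $a$ base-$N$ digits of $g$ as a list of vertices. For large $n$, there are at least $2N^\ell$ pages.

*The plant.* The plant can *test* a set of slots whose vertices are either stored in its state or displayed on the current pages. For each pair of these slots, it reads one block at each OS and retains the two relevant vertices $u,v$. The transition on the last symbol is present exactly when $x_{uv}=1$. A test uses fewer than $k^2$ blocks per OS, so four tests fit on a page.

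The plant runs the following program. All choices are nondeterministic, and blocks are unmarked unless stated otherwise.

1. Store vertices for $Z$. Advance OS 1 to a page $g<N^a$, marking one block on each earlier page. The digits of $g$ fill $A$. Advance each OS $i\ge2$ to a page $g_i<N^\ell$, whose digits fill $Y_i$. Test $A\cup Y_2\cup\dots\cup Y_m\cup Z$.
2. Advance OS 1 to a page $N^\ell+g_1$, where $g_1<N^\ell$ fills $Y_1$. Test $Y_1\cup\dots\cup Y_m\cup Z$.
3. On the next transition, overwrite the stored vertices with vertices for $Z'$. This transition is present exactly when every old vertex is adjacent to every new one. Test $Y_1\cup\dots\cup Y_m\cup Z'$.
4. Advance OS 2 to a page $N^\ell+g'$, where $g'<N^a$ fills $A$ anew. Test $A\cup Z'\cup\bigcup_{i\ne2}Y_i$.
5. At OS 2, mark one block on each page from $N^\ell+g'+1$ through $N^\ell+N^a-1$. Read the rest of all reports and enter a state $q_f$.

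The plant stores $b+2$ vertices, its position in a block, and $O(1)$ further bits. These bits hold the program counter, the block counts modulo $H$, and the comparisons that check the page ranges. For large $n$, it therefore has $O(N^{b+2}\log n)\le N^{b+3}\le|Q|$ states. We pad it with isolated states.

*Correctness.* A completed run has cost $g+N^a-1-g'$. This equals $t=N^a-1\le c_u$ exactly when $g=g'$, that is, when the two fillings of $A$ agree.

Every pair of slots is checked. Steps 1 and 4 cover all pairs that meet $A$, and steps 2 and 3 cover the others. Conversely, any $k$-clique supplies choices with $g=g'$ that pass every check. Hence $(q_f,t)\in\mathcal E$ exactly when the graph has a $k$-clique.

*Counting gates.* Every input of the estimator is now a constant, an edge variable, or one of at most $N^{2b}$ conjunctions of $b^2$ edge variables. Adding $O(N^{2b})$ gates thus gives a monotone circuit for $k$-clique. Since $2b\le k-2$, Fact 1 shows that the estimator has at least $N^{k-1}$ gates for large $n$.

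Finally, $k-1\ge(m+\gamma+2\beta)\ell-10$ and $N>\frac12n^{1/(\ell+1)}$, while $c_u\mathcal K|Q|^2=n^{m+\gamma+2\beta+o(1)}$. Taking $\ell$ sufficiently large proves the theorem. ∎

### Proof of Theorem 2

Without deletions, every arc increases some coordinate. The relation of a path is the composition of the basic relations of its labels, with $\delta_\epsilon$ for the empty path.

*Cells and ports.* Let $L$ be the largest power of two not exceeding $c_u^{1/m}$. For $s=1,2,4,\dots,L$, an *$s$-cell* is a nonempty intersection of the grid with a cube $\prod_i[sa_i,s(a_i+1))$, where the $a_i$ are integers. Put

$$V_s=\prod_i\min(s,\kappa_i+1),\qquad r_s=V_s/s.$$

Since $s\le\max_i\kappa_i$, we have $1\le r_s\le s^{m-1}$. There are at most $2^m\mathcal K/V_s$ cells of side $s$.

A point of a cell is a *port* if it is the source, the sink, or an end of an arc joining that cell to another. A port of the last kind lies on a face perpendicular to a direction $i$ with $\kappa_i+1>s$. Each such face has at most $r_s$ points, so a cell has $O(r_s)$ ports.

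*Tables.* For ports $p,p'$ of an $s$-cell $C$, let $T_C[p,p',e]$ be the union of the relations of all paths of cost $e$ from $p$ to $p'$ inside $C$. Such a path has fewer than $ms$ arcs, so only $e=O(s)$ is needed. Multiply tables by the rule

$$(MM')[p,p'',e]=\bigcup_{p',e'}M[p,p',e']\circ M'[p',p'',e-e'].\tag{2}$$

Each entry of a product takes one instruction.

For $s=1$, the only nonempty entry is $\delta_\epsilon$, at cost zero. For a $2s$-cell, let $M$ be the block-diagonal table formed from the tables of its $s$-subcells. Let $M'$ be the table of arcs between different subcells. A path changes subcell at most $m$ times. The required table is therefore $\bigcup_{j=0}^mM(M'M)^j$, restricted to the ports of the larger cell.

This takes $O(r_s^2s)$ instructions per cell, hence $O(\mathcal Kr_s)$ per level. Since $m\ge2$, all levels together take $O(\mathcal KL^{m-1})$ instructions.

*Sweep.* Process the $L$-cells in increasing order of $\sum_ia_i$. For every port $p$ and every $e\le c_u$, we compute the relation $U[p,e]$ of all paths of cost $e$ from the source to $p$.

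In a cell $C$, first define $I[p,e]$ as the union of $U[p^-,e-w]\circ\delta_\sigma$ over all arcs from a point $p^-\notin C$ to $p$, with label $\sigma$ and cost $w\le e$. Include $\delta_\epsilon$ when $p$ is the source and $e=0$. A path never returns to a cell it has left, so

$$U[p',e]=\bigcup_{p,e'}I[p,e']\circ T_C[p,p',e-e'].\tag{3}$$

The values at the sink are $E_0,\dots,E_{c_u}$.

The sweep takes $O(r_Lc_u)$ instructions per cell and $O(\mathcal Kc_u/L)$ in total. The size of the scheme is $O(\mathcal K(L^{m-1}+c_u/L))=O(\mathcal Kc_u^{1-1/m})$. ∎

### Proof of Theorem 3

All implicit constants depend only on $m$. Let $L\ge2$ be the largest power of two with $12L^m\le c_u$. Put $D=L^m=\Theta(c_u)$ and $t=4D$.

Reading $\delta_\sigma$ as $\{\sigma\}$ and composition as concatenation assigns a language to every instruction. On any plant, the instruction evaluates to the pairs of states joined by a string of that language. Let $\mathcal L$ be the language of the output for $E_t$. We choose $s_m$ large enough to cover the plants in Steps 1 and 2.

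*Step 1: Every string in $\mathcal L$ has signature $(\tau,t)$.*

Suppose that $w\in\mathcal L$ has another signature. It suffices to find a plant with $O(\log n)$ states in which $w$ joins a pair of states that no string of signature $(\tau,t)$ joins.

First suppose that $P_i(\hat w)\ne\tau^{(i)}$. Add left and right end markers to both strings. The first then has a factor (a contiguous substring) of length at most $2\lambda$ that is absent from the second. Otherwise it would begin with $b_i(0)$, continue with $b_i(j+1)$ after each $b_i(j)$, and end after $b_i(n-1)$. Here we use that each block occurs exactly once in the report.

A chain of $O(\lambda)$ states detects this factor, treating $z_i$ as $\#_i$. All its states have loops for the other OSs. Its first and last states also have loops for $\Sigma_i$, unless the factor contains the corresponding end marker. This is the required plant.

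Now suppose that all projections are correct but $|w|_z\ne t$. The difference is at most $mn$ in absolute value. Since $\operatorname{lcm}(1,\dots,h)\ge2^{h-1}$, some $h=O(\log n)$ does not divide it. A plant that counts marks modulo $h$ then suffices.

*Step 2: A family of strings in $\mathcal L$.*

Choose parameters

$$x\in\{1,\dots,n/2\}^m,\qquad v\in\{0,\dots,L-1\}^m,\qquad y\in\{0,\dots,D-1\}.$$

There are $(n/2)^mD^2$ choices. The string $w(x,v,y)$ has three parts.

- The *opening* reads $x_i$ unmarked blocks at OS $i$, for $i=1,\dots,m$ in order.
- The *active part* has rounds $j=0,\dots,3D-1$. Round $j$ first reads one block at OS 1, marked exactly when $j\bmod L<v_1$. Then, for $i=2,\dots,m$, it reads one block at OS $i$, followed by a second when $j\bmod L<v_i$. The first block at OS 2 is marked exactly when $j<y$ or $j\ge2D+y$. No other block of the round is marked.
- The *closing* reads the rest of each report in order. It marks only the last $3D-3Dv_1/L$ blocks of OS 1.

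Since $12D\le n$, enough blocks are available, and the last $3D$ blocks of OS 1 lie in the closing. There are $3D$ marks at OS 1 and $D$ at OS 2. Hence the signature is $(\tau,t)$.

A plant with $O(\log n)$ states can follow this schedule, with $x,v,y$ built in. In round $j$, it reads the label $x_1+j$ at OS 1. Each decision of the round asks whether this label, or its last $\log L$ bits, lies in a fixed interval or its complement. The opening and closing also need only comparisons of labels with constants. Remark 1 therefore applies.

Among strings of signature $(\tau,t)$, only $w(x,v,y)$ takes this plant from the start of its program to the end. By validity, some string of $\mathcal L$ does so. Step 1 now gives $w(x,v,y)\in\mathcal L$.

*Step 3: Every derivation contains many long factors.*

Fix a derivation tree for each $w(x,v,y)$. Remove subtrees that derive the empty string and contract nodes with one child. The result is a binary tree in which each internal node carries an instruction and derives a factor.

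An instruction accounts for at most one signature over all these trees. Indeed, suppose that it derives $f$ within $ufu'\in\mathcal L$, and that its language also contains $f'$. Then $uf'u'\in\mathcal L$. Step 1 and cancellation give $\operatorname{sig}(f')=\operatorname{sig}(f)$.

Divide the active part into *periods* of $L$ consecutive rounds. Call rounds $D,\dots,2D-1$ the *middle*. A factor is *long* if it contains a whole period and its first or last symbol lies in the middle.

A long factor contains a whole block of every OS. Its signature therefore determines the grid points $p,p'$ at which it starts and ends, as well as its number $e$ of marks. In particular, different long nodes of one tree have different signatures.

Split the middle into $D/(2L)$ disjoint pairs of consecutive periods. For each pair, take the lowest node whose factor contains both periods. The boundary between its children lies strictly inside the pair. One child thus contains a whole period and has an end symbol inside the pair, so it is long. A node has only two end symbols and arises from at most two pairs. Every tree consequently has at least $D/(4L)$ long nodes.

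*Step 4: A signature belongs to a long factor for only $O(D^2)$ choices of $(x,v,y)$.*

Fix the signature, and hence $p,p',e$. Choose which end symbol lies in the middle, and choose its round $j$. There are $2D$ possibilities.

At that end, the position at OS 1 lies between $x_1+j$ and $x_1+j+1$ blocks. This leaves $O(1)$ values of $x_1$. The position of the other end then leaves $O(1)$ possibilities for the interval $R$ of rounds that the factor meets. Define

$$F(h)=|\{r\in R:r\bmod L<h\}|.$$

Since $R$ contains a period, $F$ is strictly increasing on $\{0,\dots,L-1\}$. There are three cases.

1) *Both ends lie in the active part.* Only the two extreme rounds can be incomplete. For $i\ge2$, the known number $(p_i'-p_i)/\lambda$ is thus within $4$ of $|R|+F(v_i)$, which leaves $O(1)$ values of $v_i$. Also, $e$ is within $4$ of
$$F(v_1)+|\{r\in R:r<y\text{ or }r\ge2D+y\}|.$$
Each of the $D$ values of $y$ therefore leaves $O(1)$ values of $v_1$.

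2) *The factor begins in the opening.* Then $e$ is within $4$ of $F(v_1)+y$. Each of the $D$ values of $v$ leaves $O(1)$ values of $y$.

3) *The factor ends in the closing.* Then $e$ is within $4$ of $F(v_1)+D-y+e_0$, where $e_0$ counts the closing marks in the factor. The number $e_0$ is determined by $v_1$ and $p_1'$. Again, each $v$ leaves $O(1)$ values of $y$.

In every case, $O(D)$ pairs $(v,y)$ remain. Finally, for $i\ge2$, the position of OS $i$ at the start of round $j$ is

$$x_i+j+|\{0\le r<j:r\bmod L<v_i\}|$$

blocks. This is within two blocks of its known position at the chosen end. So each $x_i$ has $O(1)$ possible values, and the total number of choices is $O(D^2)$.

*Step 5: Double counting.*

Let $S$ be the size of the scheme. Count the pairs consisting of a parameter choice and the signature of a long node in its tree. Steps 3 and 4 give

$$(n/2)^mD^2\cdot\frac{D}{4L}\le S\cdot O(D^2).$$

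Thus $S=\Omega(n^mD/L)=\Omega(n^mc_u^{1-1/m})$.

In a sequential scheme, every nonempty prefix of the string is derived at a node. At least $D$ prefixes end in the middle, and all of these are long. The same count then gives $S=\Omega(n^mD)=\Omega(n^mc_u)$. ∎

### Proof of Theorem 4

*Without deletions.* Use the construction of Theorem 2, now with $L$ the largest power of two not exceeding $c_u^{1/(1+(m-1)\rho)}$. For each pair of plant states, store a table as a matrix of $0/1$ polynomials whose exponents are the costs. A product (2) consists of $|Q|^3$ products of such matrices. After summing them, replace every positive coefficient by one.

Below we omit the factor $|Q|^3$ and arbitrarily small powers of $c_u$. Building the tables at one level takes time

$$O\big((\mathcal K/V_s)\,s\,r_s^{\omega(1)}\big)=O\big(\mathcal Kr_s^{\omega(1)-1}\big)\le O\big(\mathcal KL^{(m-1)(\omega(\rho)-1)}\big).$$

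To evaluate (3), write $r=r_L$ and cut the cost range of $I$ into $O(c_u/L)$ intervals of length $L$. Shift each interval to start at zero and make it one row of a matrix. Multiply this matrix by $T_C$, taking $\lceil r^\rho\rceil$ rows at a time. Then shift the resulting rows back and take their union.

All these products involve polynomials of degree $O(L)$. One cell therefore takes time $O((L+c_u/r^\rho)\,r^{\omega(\rho)})$. There are $O(\mathcal K/(rL))$ cells, so the sweep takes time

$$O\Big(\mathcal K\big(r^{\omega(\rho)-1}+(c_u/L)\,r^{\omega(\rho)-\rho-1}\big)\Big).$$

Both exponents of $r$ are nonnegative. Moreover, $r\le L^{m-1}$ and $c_u/L=O(L^{(m-1)\rho})$. The total is thus $O(\mathcal KL^{(m-1)(\omega(\rho)-1)})=O(\mathcal Kc_u^\theta)$, up to the omitted factors.

*With deletions.* Consider the product of the release grid and the fixed plant. Call an arc *stationary* if it keeps the grid point unchanged, counting unobservable transitions as stationary arcs of cost zero. These arcs form the same weighted graph on $Q$ at every point.

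Let $W\ge1$ bound all arc costs. For $1\le h\le|Q|W$, let $Q_h$ be the set of states on a stationary closed walk of cost $h$. Call a path *reduced* if it has at most $B=2|Q|^2W$ consecutive stationary arcs.

We claim that two nodes are joined by a path of cost $t$ exactly when at least one of the following holds:

- They are joined by a reduced path of cost $t$.
- For some $h$ and some integer $j\ge0$, they are joined by a reduced path of cost $t-jh$ that visits $Q_h$.

Sufficiency follows by inserting $j$ copies of the closed walk. For necessity, take a path of cost $t$. If it visits no $Q_h$, every simple stationary cycle on it has cost zero. Removing such cycles makes it reduced.

Otherwise, select one visit to some $Q_h$. Consider the maximal stationary stretches, splitting one at the selected visit if necessary. Whenever two moments in a piece have the same state and the same accumulated cost modulo $h$, remove the part between them. This preserves the selected visit and lowers the cost by a multiple of $h$. At the end, every piece has fewer than $|Q|h$ arcs, so the path is reduced. This proves the claim.

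Since $\max_i\kappa_i\ge1$, every path from source to sink has a nonstationary arc. Let each such arc absorb up to $B$ stationary arcs on either side, and discard the stationary arcs. The resulting instance represents every reduced path from source to sink and only genuine paths. For each $h$, also form a copy with one extra state bit that records a visit to $Q_h$.

These are $O(1)$ instances, each with bounded arc costs, a bounded state set, and no stationary arcs. The first part of the proof applies to them, with the new arc relations as basic relations and the identity for empty paths. By the claim, it remains to close the costs of flagged paths under addition of $h$ and take the union of the results. This takes $O(c_u)$ time. ∎
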